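# A Short Proof for Sketching Earth-Mover Distance on Graph Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

McGregor and Stubbs showed that Earth-Mover distance on a known connected graph with $n$ nodes and $m$ edges can be estimated to within a factor $1\pm\epsilon$ from a small linear sketch. For point sets of size $k$, their sketch has size $O(\epsilon^{-2}(t+1)\operatorname{polylog} nk)$, where $t=m-n+1$. We give a short, self-contained proof of this theorem, with size $O(\epsilon^{-2}(t\log 2k+\log(2/\delta)))$ for failure probability $\delta$. We keep their union bound, but replace their formula for trees and their reduction from graphs to trees by one induction that moves a point across an edge. As in their proof, post-processing may take time exponential in $t$. For cycles, we also replace their fast search procedure by the median of a sample.

## 1 Introduction

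Let $G=(V,E)$ be a connected simple graph with shortest-path metric $d$, and let $A$ and $B$ be multi-sets of $k\ge1$ nodes each. The *Earth-Mover Distance* is the least total distance that the points of $A$ must travel to become $B$:

$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}d(a,\pi(a)),$$

with the minimum taken over bijections $\pi:A\to B$. It is widely used to compare images and other geometric data [11].

A linear sketch summarizes a multi-set by applying a random linear map to its vector of multiplicities. Its size is the dimension of the resulting vector. For EMD on the $\Delta\times\Delta$ grid, Andoni et al. [1] obtained a constant-factor approximation with size an arbitrarily small power of $\Delta$. On the cycle, Brody et al. [3] obtained a $(1+\epsilon)$-approximation with poly-logarithmic size. The work closest to ours is that of McGregor and Stubbs [8], who improved the bound for cycles and extended it to all graphs. Our purpose is to simplify the proof of their theorem.

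### 1.1 Our Techniques and Results

As in [8], the graph is fixed before the input arrives. Write $n=|V|$, $m=|E|$ and $t=m-n+1$. Each sketch below estimates $\mathrm{EMD}(A,B)$ to within a factor $1\pm\epsilon$ with probability at least $1-\delta$, for any fixed $A,B$ and any $\epsilon,\delta\in(0,1)$.

1. *Arbitrary Graphs:* Size $O(\epsilon^{-2}(t\log 2k+\log(2/\delta)))$ suffices. This implies the main theorem of [8], where the bound is $O(t\epsilon^{-2}\log n\log(k/\delta))$ for $t\geq1$. The post-processing examines up to $(6k+1)^t$ candidates. See Section 3.

2. *Cycles:* Size $O(\epsilon^{-2}\log(2/\delta))$ suffices. After a precomputation that does not depend on the input, the post-processing takes $O(\epsilon^{-2}\log(2/\delta))$ arithmetic operations. See Section 4.

3. *Trees:* Size $O(\epsilon^{-2}\log(2/\delta))$ suffices, by setting $t=0$ in the first result. The fast update method of [8], which relies on a range-efficient $\ell_1$ sketch [14], still applies. We include it for completeness and do not simplify it. See Section 5.

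Sections 2 and 3 contain the whole proof of the main theorem. The only result they quote is Hoeffding's inequality.

**Technical Approach.** The proof in [8] first expresses EMD on a tree as an $\ell_1$ norm. It then pads $A$ and $B$ with copies of the endpoints of each non-tree edge. A matching of the padded sets is converted back by tracing sequences through the padding, and the outcome is rewritten as an explicit regression problem. We omit all of these steps. We sketch an arbitrary flow from $A$ to $B$ and use three facts: no such flow costs less than $\mathrm{EMD}(A,B)$, an optimal one differs from ours by a small circulation, and there are few small circulations.

The ingredients are known, and our contribution is the shorter route through them. The idea of sketching a flow to a root and taking a union bound over its corrections is from [8]. The $\ell_1$ sketch is Indyk's [6]. The description of EMD by flows is classical; see Ostrovskii [9, Proposition 10.10] and the recent direct proof of Skandalis and Valette [12]. One could also combine that description with the subspace embedding of Backurs et al. [2, Appendix F]. This removes the dependence on $k$, but it requires a net argument for a non-convex estimator. With integer flows, no net is needed.

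## 2 Preliminaries

**Notation.** We identify a multi-set with its vector of multiplicities in $\mathbb Z^V$. The median of $q$ numbers is the $\lceil q/2\rceil$-th smallest, and for $y\in\mathbb R^q$ we let $\mathrm{est}(y)$ be the median of $|y_1|,\dots,|y_q|$. An $(\epsilon,\delta)$-approximation of $Q$ is a random value that lies in $[(1-\epsilon)Q,(1+\epsilon)Q]$ with probability at least $1-\delta$.

**Sketches for $\ell_1$-norm estimation.** Let $Y_1,\dots,Y_q$ be independent copies of $Y$, and suppose that $\Pr[Y<\alpha]$ and $\Pr[Y>\beta]$ are both at most $1/2-\gamma$, where $\gamma>0$. The median can miss $[\alpha,\beta]$ only if at least half of the $Y_i$ miss it on the same side. Hoeffding's inequality therefore gives

$$\Pr\big[\mathrm{median}(Y_1,\dots,Y_q)\notin[\alpha,\beta]\big]\le 2e^{-2\gamma^2q}. \tag{1}$$

**Theorem 1** (Indyk [6])**.** *Let $M$ be a $q\times m$ matrix of independent standard Cauchy variables. For each fixed $f\in\mathbb R^m$ and $\epsilon\in(0,1)$,*

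$$\Pr\big[\,|\mathrm{est}(Mf)-\|f\|_1|>\epsilon\|f\|_1\big]\le 2e^{-\epsilon^2q/32}.$$

*Proof.* The case $f=0$ is trivial, so scale to $\|f\|_1=1$. The entries of $Mf$ are independent and have characteristic function $\prod_j e^{-|sf_j|}=e^{-|s|}$, so they are standard Cauchy. The absolute value of such a variable has median $1$, and its density $2/(\pi(1+y^2))$ exceeds $1/8$ on $[0,2]$. Apply (1) with $[\alpha,\beta]=[1-\epsilon,1+\epsilon]$ and $\gamma=\epsilon/8$. □

**Flows.** Orient the edges arbitrarily. A *flow* is an integer vector $f\in\mathbb Z^E$, where a negative entry stands for travel against the orientation. Let $\partial f\in\mathbb Z^V$ record the net outflow at each node. We call $f$ a *circulation* if $\partial f=0$. Sending one unit along a simple path gives a *path flow*. Its entries lie in $\{-1,0,1\}$, and its $\ell_1$ norm is the length of the path.

## 3 Arbitrary Graphs

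The following lemma is all that we need to know about matchings.

**Lemma 2.** *Every flow $f$ with $\partial f=A-B$ satisfies $\|f\|_1\ge\mathrm{EMD}(A,B)$. Equality holds for some such flow $f^*$ with $\|f^*\|_\infty\le k$.*

*Proof.* We use induction on $\|f\|_1$. There is nothing to prove if $A=B$, which covers $f=0$. Otherwise some node $u$ occurs more often in $A$ than in $B$, so $f$ sends at least one unit from $u$ to a neighbor $v$. Remove that unit from $f$ to get $f'$, and move one point of $A$ from $u$ to $v$ to get $A'$. Then $\partial f'=A'-B$, and

$$\mathrm{EMD}(A,B)\le 1+\mathrm{EMD}(A',B)\le 1+\|f'\|_1=\|f\|_1.$$

For $f^*$, add up the flows along $k$ shortest paths that realize an optimal matching. The sum has $\ell_1$ norm at most $\mathrm{EMD}(A,B)$, and its entries have absolute value at most $k$. □

### 3.1 Sketch Details

Fix a node $r$, and for each node $v$ fix any path flow $p_v$ from $v$ to $r$. The flow

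$$x=\sum_{a\in A}p_a-\sum_{b\in B}p_b$$

is linear in $A-B$, and it satisfies $\partial x=A-B$ and $\|x\|_\infty\le 2k$. The sketch is $Mx$, with $M$ as in Theorem 1.

Let $\mathcal C$ be the set of circulations $c$ with $\|c\|_\infty\le 3k$. This set depends only on $G$ and $k$, so from the sketch we can compute

$$\tilde D=\min_{c\in\mathcal C}\ \mathrm{est}(Mx+Mc).$$

**Theorem 3.** *If $M$ has $q=\lceil 32\epsilon^{-2}\ln(2(6k+1)^t/\delta)\rceil$ rows, then $\tilde D$ is an $(\epsilon,\delta)$-approximation of $\mathrm{EMD}(A,B)$.*

*Proof.* A circulation is determined by its values on the $t$ edges outside a spanning tree. Indeed, a non-zero circulation cannot be supported on a forest, since a leaf of its support would have non-zero net outflow. Hence $|\mathcal C|\le(6k+1)^t$.

By Theorem 1 and the union bound, with probability at least $1-\delta$,

$$(1-\epsilon)\|x+c\|_1\le\mathrm{est}(Mx+Mc)\le(1+\epsilon)\|x+c\|_1\qquad\text{for all }c\in\mathcal C.$$

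Take the minimum over $c$. By Lemma 2, every $\|x+c\|_1$ is at least $\mathrm{EMD}(A,B)$, and equality holds for $c=f^*-x\in\mathcal C$. □

This completes the proof of the main theorem.

**Example 1.** *Take the cycle with edges $(1,2),(2,3),(3,4),(4,1)$. Let $r=4$, $A=\{1\}$ and $B=\{4\}$, and suppose that $p_1$ goes the long way round. Then $x=(1,1,1,0)$ has norm $3$. Adding the circulation $(-1,-1,-1,-1)$ gives $(0,0,0,-1)$, whose norm is $\mathrm{EMD}(A,B)=1$.*

**Precision.** The sketch does not need exact real numbers. Rounding the entries of $M$ to the nearest multiple of $\epsilon$ changes every entry of $Mf$, and hence $\mathrm{est}(Mf)$, by at most $\epsilon\|f\|_1/2$. A standard Cauchy variable exceeds $y$ in absolute value with probability at most $1/y$. So with probability at least $1-\delta$, all entries of $M$ have absolute value at most $qm/\delta$. After rescaling $\epsilon$ and $\delta$ by constants, Theorem 3 thus holds with $O(\log(nk/(\epsilon\delta)))$ bits per coordinate of the sketch.

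**Data streams.** Inserting or deleting a point at $v$ changes the sketch by $\pm Mp_v$. As usual, the size of the sketch does not include the description of $M$. The proof of Theorem 3 works with any linear $\ell_1$ sketch that fails with probability at most $\delta/(6k+1)^t$ on each integer vector $f$ with $\|f\|_\infty\le5k$. To avoid storing $M$, one may therefore use the small-space sketch of Kane et al. [7], as is done in [8].

## 4 Cycles

Let $G$ be a cycle with its edges oriented consistently. The circulations are the integer multiples of the all-ones vector $\mathbf 1$. By Lemma 2,

$$\mathrm{EMD}(A,B)=\min_{\lambda\in\mathbb Z}F(\lambda),\qquad\text{where } F(\lambda)=\|x-\lambda\mathbf 1\|_1.$$

It is well known that a median of the coordinates of $x$ attains this minimum [4, 12].

### 4.1 Improved Post-Processing

In [8], the minimum is found quickly by a quaternary search that tolerates errors in the estimates of $F$. We avoid the search. Each coordinate of $x$ is a linear function of the input, so the sketch can record a few coordinates exactly. The next lemma is an elementary one-variable case of the sampling results for $\ell_1$ regression in [5, 10], and its last step is the one used in [10].

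**Lemma 4.** *Let $0<\eta<1/2$, and let $\mu$ be the median of $q$ coordinates of $x$ chosen independently and uniformly. With probability at least $1-2e^{-2\eta^2q}$,*

$$F(\mu)\le\frac{1+2\eta}{1-2\eta}\,\mathrm{EMD}(A,B).$$

*Proof.* Let $\ell=\lceil(1/2-\eta)n\rceil$. Let $\alpha$ be the $\ell$-th smallest coordinate of $x$, and let $\beta$ be the $\ell$-th largest. By (1), we have $\alpha\le\mu\le\beta$ with the stated probability. In that case at least $\ell$ coordinates are at most $\mu$, and at least $\ell$ are at least $\mu$.

Let $\lambda$ minimize $F$. When the argument of $F$ moves from $\mu$ to $\lambda$, at least $\ell$ of its $n$ terms grow by $|\lambda-\mu|$, and each of the others shrinks by at most that amount. Thus

$$F(\mu)-F(\lambda)\le(n-2\ell)|\lambda-\mu|\le 2\eta\,\|\lambda\mathbf 1-\mu\mathbf 1\|_1\le2\eta\,(F(\mu)+F(\lambda)).$$

Rearranging gives the claim. □

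Set $\eta=\epsilon/10$ and $q=\lceil32\eta^{-2}\ln(4/\delta)\rceil$. The sketch consists of the $q$ sampled coordinates together with $Mx$, where $M$ has $q$ rows and is independent of the sample. We output $\mathrm{est}(Mx-\mu M\mathbf 1)$.

Since $\mu$ is independent of $M$, Theorem 1 applies to the single vector $x-\mu\mathbf 1$. With probability at least $1-\delta$, the output is therefore at least $(1-\eta)\,\mathrm{EMD}(A,B)$ and at most

$$\frac{(1+\eta)(1+2\eta)}{1-2\eta}\,\mathrm{EMD}(A,B)\le(1+\epsilon)\,\mathrm{EMD}(A,B).$$

The vector $M\mathbf 1$ can be computed when $M$ is drawn. The post-processing then consists of one vector operation and two median computations, for a total of $O(q)$ arithmetic operations.

## 5 Trees

If $G$ is a tree, then $t=0$ and $\mathcal C=\{0\}$. Theorem 3 gives a sketch of size $O(\epsilon^{-2}\log(2/\delta))$, and the estimate is just $\mathrm{est}(Mx)$.

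### 5.1 Improved Update Time

If the vectors $Mp_v$ are stored, an update takes $O(q)$ operations. McGregor and Stubbs obtain fast updates without such a table by decomposing the tree into paths. We recall their argument, using the heavy paths of Sleator and Tarjan [13].

**Lemma 5.** *The edges of a tree with root $r$ can be oriented and ordered so that each $p_v$ is the indicator vector of a union of at most $1+\log_2n$ intervals.*

*Proof.* Orient the edges toward $r$. List them in depth-first order, always visiting a child with the largest subtree first. Consecutive edges on the path from $r$ to $v$ are adjacent in the list, unless the second one enters a child that is not visited first. The subtree of such a child has at most half as many nodes as that of its parent, so this happens at most $\log_2n$ times. □

These intervals can be computed in advance from the tree. If an $\ell_1$ sketch can add $\pm1$ to an interval of coordinates in time $\tau$, then using it in place of Theorem 1 gives update time $O(\tau\log n)$. Tirthapura and Woodruff [14] construct an $(\epsilon,\delta)$-approximation of this kind in which both the space and $\tau$ are polynomial in $1/\epsilon$ and $\log(nk/\delta)$, for streams of length polynomial in $nk$. For fixed $\epsilon$, this is the poly-logarithmic update time of [8].
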